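# Distrust the Server: Minimax Rates for Learning Language Model Routers from Private and Decentralized Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning lets clients train a shared language model router from evaluations that they cannot centralize. The existing guarantee for general estimator classes describes empirical risk minimization on the pooled data, and does not limit what the server learns. We determine, up to logarithmic factors, the best possible guarantee when each client is $(\varepsilon,\delta)$-differentially private against the server. Let the class have log-size $L$, let the query space have entropy $H$, and let $\Gamma$ be the coverage coefficient of the pooled logs. For $N\ge2$ clients with enough data, the minimax routing suboptimality is $\tilde\Theta\big(\Gamma\,(NL\sqrt H/\varepsilon)^{1/2}\big)$, whereas a trusted curator achieves $\tilde O\big(\Gamma\,(L/\varepsilon)^{1/2}\big)$. Thus private clients can pool their coverage, but in general they cannot pool their sample sizes. For ReLU routers with $W$ weights on $d$-dimensional embeddings, *each* client needs $\tilde\Theta(W\sqrt d/\varepsilon)$ evaluations, whether there are two clients or polynomially many. A curator needs $\tilde O(W/\varepsilon)$ *in total*. One round of communication attains the rate, and the lower bound holds for any number of rounds. The main technical step is a construction that stops weak private signals from adding up across clients.

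## 1 Introduction

A router chooses a language model for each query, trading accuracy against cost [1, 2]. It is trained on past evaluations. Askin et al. [3] pointed out that these evaluations are scattered across clients. Each client sees its own kinds of queries, calls one model per query, and cannot hand over its logs. They proposed training the router by federated learning [4], and proved that the pooled empirical risk minimizer has suboptimality $\tilde O(\Gamma\sqrt L)$. Here $L$ is the log covering number of the estimator class, and $\Gamma$ measures how well the pooled logs cover the test queries.

Their bound promises two benefits. A client gains *coverage*, because other clients have tried queries and models that it has not. It also gains *sample size*, because $\Gamma$ decreases with the total amount of data. The reason for federating, however, is privacy, and a pooled minimizer carries no privacy guarantee. We ask which benefits remain when the clients do not trust the server.

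Known rates suggest that both should remain. In convex, parametric and smooth nonparametric problems, each client adds noise and the noise averages out over clients [5, 6, 7]. We show that this fails for general classes, including neural routers. Every client must pay a threshold number of evaluations by itself. This threshold is $\sqrt H$ times what the client would need to privately learn a router for its own queries.

| Setting ($N$ equal clients with enough data) | Suboptimality, up to logarithms | Source |
|---|---|---|
| No privacy | at most $\Gamma\sqrt L$ | [3] |
| Trusted curator | at most $\Gamma\sqrt{L/\varepsilon}$ | standard, see Remark 5.5 |
| Untrusted server, one round | at most $\Gamma\sqrt{NL\sqrt H/\varepsilon}$ | Theorem 5.2 |
| Untrusted server, any protocol | at least $\Gamma\sqrt{NL\sqrt H/\varepsilon}$ in the worst case | Theorem 5.3 |

**Contributions.** Section 2 discusses earlier work. The rest of the paper is organized as follows.

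- In Section 3, **we formulate private federated routing** with arbitrary query distributions and logging policies.
- In Section 4, **we give a one-round protocol** that retains the coverage of the pooled logs. It combines two known private mechanisms.
- In Section 5, **we state our main result, a matching lower bound for all interactive protocols**. It is tight up to logarithms simultaneously in the number of clients, the class size, the query entropy, $\varepsilon$ and the coverage. For ReLU routers it applies even when the test queries follow the pooled training distribution.

Section 6 concludes. Appendix A contains formal statements and complete proofs.

## 2 Related Work

**Private Federated Learning.** Record-level privacy against the server has been analyzed for convex losses [5], nonparametric regression [6] and parametric estimation [7]. In those results the privacy error decreases polynomially in $N$. McGregor et al. [8] separated two-party from central privacy, and Haghifam et al. [9] study how two parties can privately test whether their data are compatible. Asi et al. [10] prove a square-root lower bound for selection through private aggregation. Parity problems show that many small parties may be unable to replace a curator [11, 12]. That obstacle disappears once a client has about $L/\varepsilon$ records, since it can then learn on its own distribution. Our lower bound operates at the larger scale $L\sqrt H/\varepsilon$.

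**Query Release and Fingerprinting.** Private multiplicative weights [13] answers $e^L$ queries over a domain of size $e^H$ from $\tilde O(L\sqrt H/\varepsilon)$ records. Fingerprinting shows that this is optimal for a curator who must release all the answers [14]. A curator who only has to *learn* avoids the factor $\sqrt H$ [11]. Our upper bound uses the relative-error release of Ghazi et al. [15], in the spirit of one-shot federated distillation [16].

Our lower bound uses the score form of the fingerprinting argument [17, 18] and the cut-and-paste inequality of Bar-Yossef et al. [19]. Its two-client step is close in method to [10, 19]. Fingerprinting with very small failure probability goes back to Tardos [20], and hiding a key behind a modular sum is familiar from statistical query lower bounds and learning with errors [21, 22]. The new part is the passage to $N$ clients with only a logarithmic loss (Lemmas A.6 and A.7).

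## 3 Problem Formulation

There are $M$ models and a query space $\mathcal X$. Write $z=(x,m)$ for a query–model pair and $f^\star(z)\in[0,1]$ for its expected accuracy. As in [3], the utility at trade-off parameter $\lambda\ge0$ is
$$U_\lambda(x,m)=f^\star(x,m)-\lambda\,\mathrm{cost}(x,m).$$
We take the costs as known. We assume *realizability*: $f^\star$ lies in a known finite class $\mathcal F$ of $[0,1]$-valued functions.

Client $i$ holds a dataset $\mathcal D_i$ of $D_i$ independent records $(z,y)$, where $z\sim P_i$, $y\in[0,1]$ and $\mathbb E[y\mid z]=f^\star(z)$. The distribution $P_i$ describes both the client's queries and the single model it calls on each. It is arbitrary and unknown. The sizes $D_1\ge\dots\ge D_N\ge1$ are public, and $D=\sum_iD_i$.

In a *protocol*, the clients exchange finite messages with the server for any finite number of rounds, using independent private randomness. The transcript $\tau$ consists of all messages and the server's coins. The output is a router $h:\mathcal X\to[M]$ determined by $\tau$. It need not be induced by a member of $\mathcal F$.

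The protocol is *$(\varepsilon,\delta)$-private* if, for all datasets, replacing one record of one client changes the probability of any set of transcripts from $p$ to at most $e^\varepsilon p+\delta$ [23]. Throughout, $0<\varepsilon\le1$. Federated averaging with client-side noise is an example.

Two numbers describe the class. Its *log-size* is $\log|\mathcal F|$. Its *query entropy* is $\log|\mathcal Z_0|$, where $\mathcal Z_0$ is a smallest set such that every $z$ has a representative $\bar z\in\mathcal Z_0$ with
$$|f(z)-f(\bar z)|\le D^{-1/2}\qquad\text{for all }f\in\mathcal F .$$
We write $L,H\ge1$ for upper bounds on these two numbers. For Lipschitz routers on bounded $d$-dimensional embeddings, $H$ is $d$ up to logarithms. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(DLH/(\varepsilon\delta))$.

## 4 Proposed Federated Routing Method

A locally trained router is reliable only where its client has data. To merge local routers, the server must therefore learn where each client has data. Algorithm 1 conveys this through private synthetic queries.

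> **Algorithm 1: One-round private router training**
>
> Each client $i$ with $D_i\ge L\sqrt H/\varepsilon$ performs steps 1–3. The others stay silent.
>
> 1. Draw $g_i\in\mathcal F$ with probability proportional to $\exp\big(-\frac\varepsilon4\sum_{(z,y)\in\mathcal D_i}(g(z)-y)^2\big)$.
> 2. Replace each logged $z$ by $\bar z$. Run the mechanism of Lemma A.1 with privacy $(\varepsilon/2,\delta)$ and failure probability $D^{-2}$. Use the constant test $1$ and the tests $\mathbf 1\{|f-g_i|>2^{-j}\}$ for $f\in\mathcal F$ and $1\le j\le\lceil\log_2D\rceil$. The result is a weighted synthetic set $\widetilde{\mathcal D}_i$ of query–model pairs.
> 3. Send $(g_i,\widetilde{\mathcal D}_i)$ to the server.
> 4. The server computes $\hat f\in\arg\min_{f\in\mathcal F}\sum_i\sum_z\widetilde{\mathcal D}_i(z)\,(f(z)-g_i(z))^2$.
> 5. For any $\lambda$, route $x$ to $\arg\max_m\big(\hat f(x,m)-\lambda\,\mathrm{cost}(x,m)\big)$.

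The server thus trains on each client's synthetic queries, labeled by that client's local estimator. A new client can join without further messages from the existing ones.

## 5 Theoretical Results

We state the results informally here and formally in Appendix A.

**Definition 5.1 (Suboptimality and coverage).** For a test query distribution $Q$, let
$$\mathrm{Subopt}(h)=\mathbb E_{x\sim Q}\Big[\max_mU_\lambda(x,m)-U_\lambda(x,h(x))\Big].$$
With $\|g\|_P^2=\sum_iD_i\,\mathbb E_{P_i}[g^2]$ and $0/0=0$, the coverage coefficient is
$$\Gamma=\sup_{f\in\mathcal F,\ h}\frac{\big|\mathbb E_{x\sim Q}[(f-f^\star)(x,h(x))]\big|}{\|f-f^\star\|_P}.$$

This is a population version of the coefficient in [3], with the supremum taken over all routers. It scales as $D^{-1/2}$ when the distributions and the relative client sizes are fixed. The protocol is not told $Q$.

### 5.1 Minimax Rate

Define $b_i=\min\{D_i,\ L\sqrt H/\varepsilon\}$.

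**Theorem 5.2 (Upper bound, informal).** *Algorithm 1 is $(\varepsilon,\delta)$-private. For every class, every $\lambda$ and every $Q$,*
$$\mathbb E\,\mathrm{Subopt}\le\tilde O\Big(\Gamma\sqrt{b_1+b_2+\dots+b_N}\Big).$$

**Theorem 5.3 (Lower bound, informal).** *Suppose $N\ge2$, $L$ and $H$ are at least polylogarithmic, and $\delta$ is polynomially small. There is a class with these parameters such that, for every $\Gamma_0>0$, every $(\varepsilon,\delta)$-private protocol has an instance with $\Gamma\le\Gamma_0$ and*
$$\mathbb E\,\mathrm{Subopt}\ge\tilde\Omega\Big(\min\Big\{1,\ \Gamma_0\sqrt{b_2+\dots+b_N}\Big\}\Big).$$

The bounds match unless $b_1$ dominates the sum. In particular, they match whenever the two largest clients have comparable sizes. If every client has at least $L\sqrt H/\varepsilon$ records, we obtain the rate in the abstract.

Adding clients with the same coverage shrinks $\Gamma$ by $\sqrt N$, and the bound loses exactly this factor. Adding clients with *new* coverage can shrink $\Gamma$ by an arbitrary amount, and that gain is kept.

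### 5.2 Federated MLP Routers

**Corollary 5.4 (ReLU routers, informal).** *Consider ReLU networks with three hidden layers, $W$ nonzero finite-precision weights and $d\le W$ inputs. Let the test queries follow the pooled query distribution of $N$ equal clients. To reach suboptimality below $1/8$, it is necessary and sufficient that each client hold $\tilde\Theta(W\sqrt d/\varepsilon)$ records. The number of clients enters only through $\log N$. A trusted curator needs $\tilde O(W/\varepsilon)$ records in total.*

**Remark 5.5 (Where the two factors come from).** A curator can run step 1 on the pooled data, and Lemma A.2 then gives $\tilde O(\Gamma\sqrt{L/\varepsilon})$. If the server is untrusted but knows every $P_i$, it can use $D_iP_i$ in place of $\widetilde{\mathcal D}_i$, with all clients sending $g_i$. The same lemma and the triangle inequality give $\tilde O(\Gamma\sqrt{NL/\varepsilon})$. So the factor $\sqrt H$ is the cost of not knowing where each client has data.

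### 5.3 Idea of the Lower Bound

Start with two clients whose queries are random vectors in $\{0,1\}^k$. Their coordinate means agree, except at one coordinate $J$, which is always $1$ for the first client and always $0$ for the second. The best model depends on that coordinate. Telling the two clients' queries apart privately takes about $\sqrt k/\varepsilon$ records.

The difficulty is to extend this to many pairs. If all pairs share $J$, the server averages their noisy means, and about $\sqrt{k/N}/\varepsilon$ records per client suffice. If the pairs have independent coordinates $J$, the log-size of the class grows in proportion to $N$. We need coordinates that are determined by one short key but look independent to the server.

To achieve this, we give each pair a random *seed*, and each query carries a noisy copy of it. Each bit of $J$ is read off from a sum modulo $1$ of $T$ seed entries chosen by the key. Below about $\sqrt k/\varepsilon$ records, a private estimate of the seed has correlation at most $1/2$ with it, except with tiny probability. The sum of $T$ entries turns $1/2$ into $2^{-T}$. With $T$ logarithmic in $N$ and $k$, all other pairs together reveal almost nothing about the key, so each pair faces the two-client problem alone.

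Finally, using $R$ independent keys in $R$ regions of the query space multiplies both the log-size and the required number of records by $R$.

## 6 Conclusion

Without a trusted server, federated routing retains pooled coverage, but in the worst case each client must meet the threshold $L\sqrt H/\varepsilon$ alone. Neither interaction nor additional clients lowers it by more than logarithmic factors.

The rate is a worst case over classes, and convex classes can do better [5]. The lower bound assumes that the server sees every message. It does not cover secure aggregation or general secure computation, which can emulate a curator under further assumptions [24]. It instead measures what such tools can save: a factor $N\sqrt H$ in data. Algorithm 1 is not computationally efficient, and we have not optimized the logarithms or the condition on $\delta$.

## A Theory

Appendix A.1 proves the upper bound, Appendix A.2 the lower bound, and Appendix A.3 the result for networks. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

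### A.1 Theoretical Results for Algorithm 1

For a weighted set $\mathcal S$, write $\mathcal S(q)=\sum_z\mathcal S(z)q(z)$.

**Lemma A.1 ([15, Theorem 3.1], with relative error $1/4$).** *Let $\mathcal Z_0$ be finite, let $\mathcal T$ be a family of $\{0,1\}$-valued tests on it, and let $\delta,\beta\in(0,1)$. There is an $(\varepsilon,\delta)$-private mechanism that maps a multiset $\mathcal S$ of $n$ points to nonnegative weights $\widetilde{\mathcal S}$ on $\mathcal Z_0$. With probability at least $1-\beta$, every $q\in\mathcal T$ satisfies*
$$\tfrac34\mathcal S(q)-\alpha\le\widetilde{\mathcal S}(q)\le\tfrac54\mathcal S(q)+\alpha .$$
*Here $\alpha=O(\alpha_0\,\mathrm{polylog}\,\alpha_0)$ and $\alpha_0=\varepsilon^{-1}\big(\log n\log\frac1\delta\big)^{3/2}\sqrt{\log|\mathcal Z_0|}\,\log(|\mathcal T|/\beta)$.*

Rounding the weights to multiples of $1/|\mathcal Z_0|$ makes the message finite and increases $\alpha$ by at most $1$.

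**Lemma A.2 (Local fit).** *Let $(z_l,y_l)$ be independent records with $\mathbb E[y_l\mid z_l]=f^\star(z_l)$, and let $g$ be drawn as in step 1. Put $\|e\|^2=\sum_le(z_l)^2$ and $t=\log(|\mathcal F|/\beta)$. With probability at least $1-3\beta$,*
$$\|g-f^\star\|^2\le10t/\varepsilon,\qquad\text{and}\qquad\mathbb E\|f-f^\star\|^2\le2\|f-f^\star\|^2+2t\quad\text{for all }f\in\mathcal F .$$

*Proof.* Let $\mathrm{loss}(f)=\sum_l(f(z_l)-y_l)^2$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(2\sum_l(y_l-f^\star(z_l))(f-f^\star)(z_l)-\tfrac12\|f-f^\star\|^2\Big)\le1.$$
Markov's inequality and a union bound give $\mathrm{loss}(f)-\mathrm{loss}(f^\star)\ge\frac12\|f-f^\star\|^2-t$ for all $f$, except with probability $\beta$. The exponential mechanism [25] gives $\mathrm{loss}(g)\le\mathrm{loss}(f^\star)+4t/\varepsilon$, except with probability $\beta$. Together these prove the first claim.

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this to each $(f-f^\star)(z_l)^2$, and use Markov's inequality and a union bound again, to get the second claim. ∎

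**Theorem A.3 (Upper bound).** *Algorithm 1 is $(\varepsilon,\delta)$-private, and $\mathbb E\|\hat f-f^\star\|_P^2\le\tilde O(\sum_ib_i)$. For all $\lambda$ and $Q$, its router satisfies $\mathrm{Subopt}\le2\Gamma\|\hat f-f^\star\|_P$.*

*Proof.* Step 1 is $\varepsilon/2$-private because the loss has sensitivity $1$ [25]. Privacy follows by composition with step 2.

Take $\beta=D^{-2}$. Lemmas A.1 and A.2 hold for all participating clients, except with probability $4/D$. Since $\|\cdot\|_P^2\le D$ on $\mathcal F-f^\star$, the exceptional event adds at most $4$ to the expectation. On the good event, let $K=\alpha+t/\varepsilon+1=\tilde O(L\sqrt H/\varepsilon)$.

For $e=|f-g_i|$, let $\Phi=\sum_{j\le\lceil\log_2D\rceil}4^{-j}\mathbf 1\{e>2^{-j}\}$. Pointwise, $\frac34\Phi\le e^2\le4\Phi+1/D$. Lemma A.1, applied to these tests and to the constant test, shows that the sums of $e^2$ over $\widetilde{\mathcal D}_i$ and over the rounded records are each at most $C$ times the other, plus $CK$. Rounding changes $e$ by at most $2D^{-1/2}$, so the same holds for the original records. Writing $\|\cdot\|_i$ for the norm of Lemma A.2 on $\mathcal D_i$, we have
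$$\widetilde{\mathcal D}_i\big((f-g_i)^2\big)\le C\|f-g_i\|_i^2+CK,\qquad\|f-g_i\|_i^2\le C\,\widetilde{\mathcal D}_i\big((f-g_i)^2\big)+CK .$$

Let $N_1$ clients participate. By the first inequality and Lemma A.2, the server's objective at $f^\star$ is at most $CN_1K$. The same is therefore true at $\hat f$. The second inequality gives $\sum_i\|\hat f-g_i\|_i^2\le CN_1K$. The triangle inequality and both parts of Lemma A.2 then give
$$\sum_{i\text{ participating}}D_i\,\mathbb E_{P_i}(\hat f-f^\star)^2\le CN_1K.$$
Each silent client contributes at most $D_i=b_i$, which proves the bound on $\|\hat f-f^\star\|_P^2$.

Finally, let $h^\star$ be an optimal router. Since $h$ maximizes the estimated utility, its loss at $x$ is at most $(f^\star-\hat f)(x,h^\star(x))+(\hat f-f^\star)(x,h(x))$. Average over $Q$ and apply Definition 5.1 to both terms. ∎

### A.2 Theoretical Results for Arbitrary Protocols

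**Setup and parameters.** We use two models and $\lambda=0$. Fix integers $B\ge16$ and $R\ge1$, and set
$$k=2^B,\qquad T=\big\lceil\log_2(2^{10}N^2k^{12})\big\rceil,\qquad\sigma=\frac1{16T},\qquad\mu^\star=\frac{\sqrt k}{2^{12}\,T\varepsilon}.$$
Assume that
$$k\ge200T\qquad\text{and}\qquad\delta\le\frac{\varepsilon}{N^2k^{14}}.\tag{1}$$
Identify $[k]$ with $\{0,1\}^B$, and $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Write $|\psi|_{\mathbb T}$ for the distance to the nearest integer and $e(\psi)=\exp(2\pi\sqrt{-1}\,\psi)$.

**The class.** A query is either a null query $\bot$ or a triple $x=(r,u,v)$, with a *region* $r\in[R]$, $u\in\mathbb T^{B\times T\times k}$ and $v\in\{0,1\}^k$. A *key* is an array $a\in[k]^{B\times T}$.

Let $\varphi:\mathbb T\to[0,1]$ equal $0$ where $|\psi|_{\mathbb T}\le3/16$ and $1$ where $|\psi|_{\mathbb T}\ge5/16$, and be linear in between. Define
$$\psi_b^a(u)=\sum_{t=1}^Tu_{b,t,a_{b,t}},\qquad I^a(u)=\big(\varphi(\psi^a_b(u))\big)_{b\in[B]} .$$
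The class has one function for each tuple of keys $(a^1,\dots,a^R)$:
$$f(x,2)=\sum_{c\in\{0,1\}^B}\big(v_c-\|I^{a^r}(u)-c\|_1\big)_+ .\tag{2}$$
Every $f$ equals $1/2$ on model 1 and on $\bot$.

The sum in (2) is at most $\sum_c\prod_b(1-|I_b-c_b|)=1$. If $I=I^{a^r}(u)$ is binary, the sum equals $v_I$.

**Hard instances.** Group clients $2j-1$ and $2j$ into pair $j$, and call them the $+$ and $-$ members. Put $\mu_j=\min\{D_{2j}/R,\ \mu^\star\}$. If $N$ is odd, the last client has only null records $((\bot,1),1/2)$.

Each pair has, in each region, a *state* $\omega=(J,s,p)$. It consists of a pointer $J\in[k]$, a seed $s\in\mathbb T^{B\times T\times k}$ and means $p\in(0,1)^k$. Under the *reference law*, these are independent. The pointer and seed are uniform, and the $p_c$ are independent with the arcsine density $1/(\pi\sqrt{p_c(1-p_c)})$.

Let $\kappa(\psi)=8(1-8|\psi|_{\mathbb T})_+$, a probability density on $\mathbb T$, and define
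$$\ell_a(\omega)=\prod_{b=1}^B\kappa\big(\psi^a_b(s)-J_b/2\big)\in[0,k^3].$$
Under the reference law the $\psi_b^a(s)$ are independent and uniform, so $\ell_a$ is a density relative to that law. Draw the keys $a^r$ independently and uniformly. Given the keys, draw all states independently, using density $\ell_{a^r}$ in region $r$.

Given the states, records are independent. A record of client $i$ in pair $j$ falls in each region with probability $w_i=\mu_j/D_i\le1/R$, and is null otherwise. In a region where the pair has state $(J,s,p)$, it is generated as follows.

- The vector $u$ is $s$ plus independent noise in each entry, with density $\nu(x)=\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$.
- The $v_c$ with $c\ne J$ are independent Bernoulli$(p_c)$, independent of $u$.
- Model 2 is called. The $+$ member has $v_J=y=1$, and the $-$ member has $v_J=y=0$.

These data are realizable. Indeed, $\psi^{a^r}_b(u)$ lies within $1/8+T\sigma=3/16$ of $J_b/2$. Hence $I^{a^r}(u)=J$ and $f^\star(x,2)=v_J=y$.

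Let $A_{j,r}\in[-1,1]$ be the router's *advantage* in pair $j$ and region $r$. This is the probability that it chooses model 2 on a fresh $+$ query, minus the same probability on a fresh $-$ query. On the equal mixture of these two query distributions, its suboptimality is $(1-A_{j,r})/4$. We will prove
$$\mathbb E\,A_{j,r}\le\tfrac12 .\tag{3}$$

**Real and ideal laws.** Fix $r$, and condition on the keys and states of all other regions. Write $a$ for the key of region $r$ and $\omega_j$ for the state of pair $j$ there. Relabel the pairs so that the pair in (3) is pair 1, and write $A=A_{1,r}$. This is a function of $(\omega_1,\tau)$.

Let $\mathbb P$ be the law described above. Let $\mathbb P_0$ be the *ideal* law, in which the $\omega_j$ are drawn independently from the reference law, and the records and transcript are generated from the states as before. The records under $\mathbb P_0$ need not be realizable, but privacy holds for all datasets.

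We use two standard facts. First, the probability of a transcript is a product of one factor per client, each depending only on the transcript and that client's data. Second, given all states, the transcript is an $(\varepsilon,\delta)$-private function of the records of any one pair.

#### A.2.1 A single pair under the ideal law

**Lemma A.4 (Score bound, cf. [17, 18]).** *Let $X_1,X_2,\dots,X_n$ be independent. Suppose their densities, relative to a finite measure, are continuously differentiable in a $k$-dimensional parameter $\theta$, with locally bounded gradients. Let $S_l$ be the score of $X_l$. Let $Z$ be an $(\varepsilon,\delta)$-private output, and let $V$ be a bounded map from outputs to $\mathbb R^k$. Then*
$$\Big|\sum_c\partial_{\theta_c}\mathbb E_\theta V_c(Z)\Big|\le\sum_l\Big(2\varepsilon\,\mathbb E|\langle V(Z'),S_l\rangle|+2\delta\,\mathbb E\sup_z|\langle V(z),S_l\rangle|\Big),$$
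*where in the $l$-th term $Z'$ has the law of $Z$ and is independent of $X_l$.*

*Proof.* The derivative equals $\sum_l\mathbb E\langle V(Z),S_l\rangle$. Obtain $Z'$ by replacing $X_l$ with an independent copy. Condition on the data and the copy, and let $G(z)=\langle V(z),S_l\rangle$. Privacy, applied to the positive and negative parts of $G$, gives
$$|\mathbb EG(Z)-\mathbb EG(Z')|\le(e^\varepsilon-1)\,\mathbb E|G(Z')|+2\delta\sup|G|.$$
Now average. We have $\mathbb EG(Z')=0$, because $S_l$ is centered and independent of $Z'$. Also $e^\varepsilon-1\le2\varepsilon$. ∎

**Lemma A.5 (One pair).** $\mathbb E_0|A|\le1/3$.

*Proof.* Condition on the other pairs' states and on the seed of pair 1. Let $K(p,q)$ be the law of the transcript when, in region $r$, the $+$ member draws all of $v$ with means $p$ and the $-$ member with means $q$. Their outcomes remain $1$ and $0$. Write $K(p)=K(p,p)$.

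*Step 1: a typical mean has little effect on $K(p)$.* A record's score in $p$ is zero outside region $r$. Inside, it has entries $(v_c-p_c)/(p_c(1-p_c))$. Apply Lemma A.4 at a fixed $p$ with
$$V_c(\tau)=\sqrt{p_c(1-p_c)}\ \mathrm{sign}\big(\partial_cK(p)(\tau)\big).$$
For a record in the region, $\mathbb E|\langle V(Z'),S_l\rangle|\le\sqrt k$ by orthogonality, and $\mathbb E\sup|\langle V,S_l\rangle|\le k$. The pair has $2\mu_1\le2\mu^\star$ such records in expectation, and $\delta\le\varepsilon/\sqrt k$. Therefore
$$\sum_c\sqrt{p_c(1-p_c)}\,\|\partial_cK(p)\|_1\le8\mu^\star\varepsilon\sqrt k .$$
Let $\rho_c=\frac12\int_0^1\|\partial_cK(p)\|_1\,dp_c$. It bounds the total variation distance between any two laws $K(p)$ that differ only in $p_c$. Integrating the last display against the arcsine law gives
$$\mathbb E\rho_J\le4\pi\mu^\star\varepsilon/\sqrt k\le2^{-8}.$$

*Step 2: cut and paste [19].* Fix $c$ and the other means. Let $K_{yy'}$ be the transcript law when mean $c$ equals $y$ for the $+$ member and $y'$ for the $-$ member. The product structure gives $K_{yy'}(\tau)=F_y(\tau)G_{y'}(\tau)$ for some nonnegative $F_y,G_{y'}$. With $\mathrm{BC}(P,P')=\sum_\tau\sqrt{P(\tau)P'(\tau)}$,
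$$\mathrm{BC}(K_{11},K_{10})+\mathrm{BC}(K_{01},K_{00})=\sum_\tau(F_1+F_0)\sqrt{G_1G_0}\ge2\,\mathrm{BC}(K_{11},K_{00}).$$
Since $1-\mathrm{TV}\le\mathrm{BC}\le1$, it follows that $1-\mathrm{BC}(K_{11},K_{10})\le2\rho_c$. Since $\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$, we conclude that
$$\mathrm{TV}(K_{10},K(p))\le2\sqrt{\rho_c}+\rho_c.$$
When $J=c$, the transcript has law $K_{10}$. Replacing this law by $K(p)$, which does not depend on $J$, changes $\mathbb E_0|A|$ by at most $2^{-3}+2^{-8}$.

*Step 3: a fixed router has little advantage.* Fix $\tau$ and $p$. Let $\bar h(v)\in[0,1]$ be the probability over $u$ that the router chooses model 2. When $J=c$, the advantage is $A_c=\partial_c\mathbb E_{v\sim p}\bar h(v)$. Bessel's inequality gives $\sum_cp_c(1-p_c)A_c^2\le1/4$. Hence, for every $t>0$,
$$\frac1k\sum_c|A_c|\le\frac{\#\{c:p_c(1-p_c)<t^2\}}k+\frac1{2t\sqrt k}.$$
The first term has expectation $\frac2\pi\arcsin(2t)\le2t$ for $t\le1/2$. Taking $t=k^{-1/4}/2$ bounds the expected total by $2k^{-1/4}\le2^{-3}$.

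Altogether, $\mathbb E_0|A|\le2^{-2}+2^{-8}<1/3$. ∎

#### A.2.2 Decoupling the pairs

The next lemma bounds the *probability* that a private estimate correlates with a seed. A bound on the expected correlation would be too weak, because we must sum over all pairs.

**Lemma A.6 (Seeds stay hidden).** *Fix a pair, indices $(b,t)$ and an integer $m\ne0$. Let $\theta=(s_{b,t,c})_{c\in[k]}$ be this block of the pair's seed, and let $Z\in\mathbb R^k$ be any randomized function of the transcript. Then*
$$\mathbb P_0\Big(\sum_c\cos(2\pi m\theta_c-Z_c)\ge\frac k3\Big)\le\eta:=\frac{\delta\sqrt k}\varepsilon+14e^{-k/72}.$$

*Proof.* Replacing $Z$ by $-Z$ if necessary, assume $m\ge1$. Condition on all state variables except $\theta$, which remains uniform. Define
$$Y(\theta,z)=\sum_c\cos(2\pi m\theta_c-z_c),\qquad g(Y)=\frac1{1+e^{-(Y-k/3)/12}},$$
$$V_c(\theta,z)=g(Y)\sin(2\pi m\theta_c-z_c).$$
Since $0\le g'\le g/12$,
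$$\mathrm{div}_\theta V=2\pi m\Big(gY-g'\sum_c\sin^2(2\pi m\theta_c-z_c)\Big)\ge2\pi m\,g\,\Big(Y-\frac k{12}\Big).\tag{4}$$
Integration by parts on $\mathbb T^k$ gives
$$\mathbb E\,\mathrm{div}_\theta V(\theta,Z)=-\int\sum_c\partial_{\theta_c}\mathbb E_\theta\big[V_c(\theta',Z)\big]\Big|_{\theta'=\theta}\,d\theta .$$

We bound the integrand by Lemma A.4. The density $\nu$ is continuously differentiable and has Fisher information $\pi^2/\sigma^2$. So a record in region $r$ has a score with independent centered entries of variance $\pi^2/\sigma^2$, and other records have score zero. Moreover $\|V\|_2\le g\sqrt k\le\sqrt k$. The pair has at most $2\mu^\star$ records in the region in expectation. Hence
$$\mathbb E\,\mathrm{div}_\theta V\le2\mu^\star\,\frac\pi\sigma\,\big(2\varepsilon\sqrt k\,\mathbb Eg+2\delta k\big).$$
Combine this with (4), using $m\ge1$ and $2\mu^\star\varepsilon/\sigma\le\sqrt k/12$, to get
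$$\mathbb E\big[g(Y)\,(Y-k/6)\big]\le\frac{\delta k^{3/2}}{12\varepsilon}.$$

The quantity $g(Y)(Y-k/6)$ is at least $k/12$ when $Y\ge k/3$. It is nonnegative when $k/6\le Y<k/3$. It is at least $-\frac{7k}6e^{-k/72}$ when $Y<k/6$. Dividing by $k/12$ proves the claim. ∎

**Lemma A.7 (Decoupling).** *The laws of $(\omega_1,\tau)$ under $\mathbb P$ and $\mathbb P_0$ are within total variation distance $1/6$.*

*Proof.* By the product structure of transcripts, the states are independent given $\tau$ under $\mathbb P_0$. Let $q_{j,a}(\tau)=\mathbb E_0[\ell_a(\omega_j)\mid\tau]$. The likelihood ratio of $(\omega_1,\tau)$ is then
$$\mathcal L=\mathbb E_a\Big[\ell_a(\omega_1)\prod_{j\ge2}q_{j,a}(\tau)\Big].$$
Nonnegative numbers satisfy $1-\prod_jq_j\le\sum_j|1-q_j|$, and $\ell_a\le k^3$. Therefore
$$\mathrm{TV}=\mathbb E_0(1-\mathcal L)_+\le\mathbb E_0\big|1-\mathbb E_a\ell_a(\omega_1)\big|+k^3\sum_{j\ge2}\mathbb E_0\mathbb E_a|1-q_{j,a}|.\tag{5}$$

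The Fourier coefficients of $\kappa$ are nonnegative and sum to $\kappa(0)=8$. Thus
$$\ell_a=1+\sum_{\xi\in\mathbb Z^B\setminus\{0\}}\hat\kappa_\xi\,\chi_{a,\xi},\qquad\chi_{a,\xi}(\omega)=(-1)^{\xi\cdot J}\prod_{b,t}e\big(\xi_b\,s_{b,t,a_{b,t}}\big),$$
where $\hat\kappa_\xi\ge0$ and $\sum_\xi\hat\kappa_\xi\le8^B=k^3$. Fix $\xi\ne0$, and choose $b$ with $m=\xi_b\ne0$.

*The first term of (5).* The entries of the key are independent, so
$$|\mathbb E_a\chi_{a,\xi}(\omega_1)|\le\prod_{t=1}^T\Big|\frac1k\sum_ce(ms_{b,t,c})\Big|.$$
The factors are independent, and each has mean at most $k^{-1/2}$. Summing over $\xi$ bounds the first term by $k^{3-T/2}$.

*The second term of (5).* Fix $j\ge2$, and let $s$ be the seed of pair $j$. Draw $\omega'$, with seed $s'$, from the $\mathbb P_0$-posterior of $\omega_j$ given $\tau$. Then $\omega_j$ and $\omega'$ are independent and identically distributed given $\tau$. Put
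$$O_t=\frac1k\sum_ce\big(m(s_{b,t,c}-s'_{b,t,c})\big).$$
Expand the square below and average over $a$. The average factors over the entries of the key, and every factor has modulus at most $1$. Hence
$$\mathbb E_0\mathbb E_a\big|\mathbb E_0[\chi_{a,\xi}(\omega_j)\mid\tau]\big|^2\le\mathbb E_0\prod_{t=1}^T|O_t|\le2^{-T}+\sum_{t=1}^T\mathbb P_0\big(|O_t|>\tfrac12\big).$$

If $|O_t|>1/2$, then one of its four rotations by a multiple of $\pi/2$ has real part greater than $1/3$. The seed $s'$ is a randomized function of $\tau$. Lemma A.6, applied with $Z_c=2\pi ms'_{b,t,c}$ plus each of the four angles, therefore gives $\mathbb P_0(|O_t|>1/2)\le4\eta$.

Assumption (1) implies $4T\eta\le2^{-T}$. Indeed, $2^T\le2^{11}N^2k^{12}$, $T\le k/200$ and $\sqrt k\ge256$ give $4T\delta\sqrt k/\varepsilon\le2^{-T-1}$. Also $k\ge200T$ gives $56Te^{-k/72}\le2^{-T-1}$.

By Cauchy–Schwarz and a sum over $\xi$,
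$$\mathbb E_0\mathbb E_a|1-q_{j,a}|\le k^3\,2^{(1-T)/2}.$$
Substituting into (5), and using $T\ge200$ and the definition of $T$,
$$\mathrm{TV}\le k^{3-T/2}+Nk^6\,2^{(1-T)/2}\le k^{-97}+\frac{\sqrt2}{32}<\frac16 .\qquad∎$$

Since $A\le|A|\le1$, Lemmas A.5 and A.7 give $\mathbb EA\le\frac13+\frac16$. Averaging over the other regions proves (3).

#### A.2.3 Main bound

**Theorem A.8 (Lower bound).** *Let $N\ge2$ and $\Lambda=\log(DLH)$. Suppose $L,H\ge C\Lambda^4$ and $\delta\le\varepsilon/(N^2H^{14})$. There is a class with two models, log-size at most $L$ and query entropy at most $H$, with the following property. For every $(\varepsilon,\delta)$-private protocol and every $\Gamma_0>0$, some realizable instance $(f^\star,P_1,\dots,P_N,Q)$ with $\lambda=0$ has $\Gamma\le\Gamma_0$ and*
$$\mathbb E\,\mathrm{Subopt}\ \ge\ \frac1C\min\Big\{1,\ \frac{\Gamma_0}{\Lambda^3}\Big(\sum_{i=2}^N\min\big\{D_i,\ L\sqrt H/\varepsilon\big\}\Big)^{1/2}\Big\}.$$

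*Proof.* We first choose $k$ and $R$. For $k\le H$, both $B$ and $T$ are $O(\Lambda)$. The class (2) has log-size at most $RBT\log k$. Its members are $8kBT$-Lipschitz in $u$ for the $\ell_\infty$ norm. For $R\le L$, a grid on $u$ therefore shows that its query entropy is at most $C_1k\Lambda^3$, for an absolute constant $C_1$.

Let $k$ be the largest power of two with $C_1k\Lambda^3\le H$, and let $R=\lfloor L/(BT\log k)\rfloor$. The hypotheses ensure that $k\ge2^{16}$, that $R\ge1$, and that (1) holds. Moreover,
$$R\mu^\star\ge\frac{L\sqrt H}{C\varepsilon\Lambda^{11/2}}.$$

Next we define the test distribution. Let $\mu=\sum_j\mu_j$. Let $Q_0$ give weight $\mu_j/(2R\mu)$ to the query distribution of each member of pair $j$ in each region. Let $Q$ draw from $Q_0$ with probability
$$\gamma=\min\{1,\ \Gamma_0\sqrt{2R\mu}\},$$
and return $\bot$ otherwise.

Every difference $f-f^\star$ vanishes on $\bot$ and on model 1. The measure $\sum_iD_iP_i$, restricted to model 2, is exactly $2R\mu\,Q_0$. By Cauchy–Schwarz, $\Gamma\le\gamma/\sqrt{2R\mu}\le\Gamma_0$ for almost every instance drawn.

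By (3), the suboptimality averaged over the instances is
$$\gamma\sum_{j,r}\frac{\mu_j}{R\mu}\cdot\frac{1-\mathbb EA_{j,r}}4\ge\frac\gamma8 .$$
So some instance has expected suboptimality at least $\gamma/8$. Since the sizes are sorted,
$$2R\mu=2\sum_j\min\{D_{2j},R\mu^\star\}\ge\sum_{i\ge2}\min\{D_i,R\mu^\star\}.$$
Substituting the bound on $R\mu^\star$ completes the proof. ∎

### A.3 Theoretical Results for Federated MLP Routers

Let $\mathcal N(W,d)$ consist of the ReLU networks on $[0,1]^d$ with three hidden layers of width at most $W$ and at most $W$ nonzero parameters. Each parameter is a multiple of $1/16$ of magnitude at most $W$, and the output is clipped to $[0,1]$.

Model 1 has known accuracy $1/2$, and the accuracy of model 2 lies in $\mathcal N(W,d)$. Each of $N$ clients has $n$ records, all evaluating model 2. We take $\lambda=0$, and $Q$ is the average of the clients' query distributions.

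**Corollary A.9 (ReLU routers).** *Let $N$ be even, $\Lambda=\log(NW)$ and $W\ge d\ge C\Lambda^3$.*

1. *Algorithm 1 has expected suboptimality $\tilde O\big((W\sqrt d/(\varepsilon n))^{1/2}\big)$. A trusted curator achieves $\tilde O\big((W/(\varepsilon Nn))^{1/2}\big)$.*
2. *If $\delta\le\varepsilon/(N^2d^{14})$ and $n\le W\sqrt d/(C\varepsilon\Lambda^5)$, then every $(\varepsilon,\delta)$-private protocol has expected suboptimality at least $1/8$ on some instance.*

*Proof.* Counting parameters gives $L=O(W\log W)$. Every network is $W^8$-Lipschitz for the $\ell_\infty$ norm, so $H=O(d\log(WD))$. By Cauchy–Schwarz, $\Gamma\le(Nn)^{-1/2}$. Part 1 follows from Theorem A.3 and Remark 5.5.

For part 2, we embed the class (2) in $\mathcal N(W,d)$. Write the region $r$ in binary. For a fixed $r'$, the Hamming distance $\mathrm{dist}(r,r')$ is then an affine function of the input. On $[0,T]$, the periodic function $\varphi$ has the form
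$$\varphi(\psi)=\sum_{l=1}^{4T}\epsilon_l\,(\psi-t_l)_+,$$
where $\epsilon_l=\pm8$ and each $t_l>0$ is a multiple of $1/16$. Since $\psi_b^a(u)\le T$ as a real number,
$$I_b^{a^r}(u)=\sum_{r'=1}^R\sum_{l=1}^{4T}\epsilon_l\Big(\psi_b^{a^{r'}}(u)-t_l-T\,\mathrm{dist}(r,r')\Big)_+ .$$

The first hidden layer computes these ramps, and the second computes the $B$ nonnegative sums. Both layers also copy $v$. The third layer computes the $k$ terms of (2), using the fact that $\|I-c\|_1$ is affine in $I\in[0,1]^B$.

This network has $\lceil\log_2R\rceil+BTk+k$ inputs and $O(RBT(T+\log R)+kB)$ nonzero parameters. We can therefore take $k=\Theta(d/\Lambda^2)$ and $R=\Theta(W/\Lambda^3)$, and (1) holds. Then $R\mu^\star\ge W\sqrt d/(C\varepsilon\Lambda^5)\ge n$.

It follows that $\mu_j=n/R$ for every pair, so no record is null, and $Q$ is the distribution $Q_0$ from the proof of Theorem A.8. By (3), the suboptimality averaged over the instances is at least $1/8$. ∎
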